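# Order Preservation and Optimality in Convex M-Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest mean squared error that convex M-estimation can reach in linear regression with a Gaussian design, when the number of samples is proportional to the dimension. The signal and the noise may have arbitrary distributions. The answer is given by one scalar equation, which involves the largest correlation between a Gaussian perturbation and a monotone function of the perturbed variable. The lower bound holds simultaneously for all permutation-invariant convex losses and penalties, so it still applies when they are tuned on the data, learned, or chosen with knowledge of the true signal. An explicit separable loss and penalty match it. For penalized least squares, this removes the technical condition from the lower bound of Celentano and Montanari and confirms their expectation that the bound is tight.

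## 1 Introduction

A standard way to estimate $\beta\in\mathbb R^p$ from $y=X\beta+w\in\mathbb R^n$ is to choose a convex loss $\Lambda$ and a convex penalty $\rho$, and solve

$$\min_{b\in\mathbb R^p}\ \Lambda(y-Xb)+\rho(b).\tag{1}$$

Ridge regression, the Lasso, SLOPE, Huber regression and rank regression all have this form. For Gaussian designs with $n$ proportional to $p$, the error of a given, sufficiently regular pair $(\Lambda,\rho)$ is well understood (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018). The error of the *best* pair measures the statistical price of convexity. To our knowledge it has been determined only in special cases.

There are two difficulties. Asymptotic formulas need regularity conditions that an arbitrary convex function may violate. They also treat one fixed pair at a time, whereas losses and penalties are often selected from large families using the data. We handle both through a property that does not mention $\Lambda$ or $\rho$: permutation symmetry forces a gradient to have its coordinates in the same order as its argument.

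Our results are as follows.

1. Every symmetric convex M-estimator, with ties broken by least norm, satisfies an ordering condition. This makes it a minimizer for some data-dependent separable loss and penalty.
2. With high probability, every vector satisfying that condition has error at least an explicit number $\mathcal E_*$, up to $o(1)$. No smoothness, growth or moment condition is needed.
3. A deterministic separable pair matches $\mathcal E_*$. For i.i.d. signal and noise with finite variances, fixed non-symmetric convex functions cannot improve on it either.

We call $\mathcal E_*$ the **convex limit**.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the theorems, Section 5 applies them to specific estimators, and Section 6 discusses their scope. Proofs are in the appendix.

## 2 Background

**Optimal Losses.** Bean et al. (2013) derived the optimal loss for unpenalized regression with log-concave noise. Advani and Ganguli (2016) used the replica method to optimize loss and penalty together for log-concave signal and noise. Taheri et al. (2021) proved Fisher-information bounds for the ridge penalty. Without log-concavity, Fisher information is no longer the right quantity. In fixed dimension, Feng et al. (2024) showed that it is replaced by the *antitonic information*, obtained by projecting the score onto monotone functions. Our formula uses their quantity twice, after Gaussian smoothing.

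**Optimal Penalties.** The closest work is Celentano and Montanari (2022). They prove a lower bound for least squares with a deterministic convex penalty satisfying a technical condition called $\delta$-bounded width. They expect the bound to be tight in general and prove this under additional conditions. Hu and Lu (2022) compute the optimal SLOPE penalty through a convex program over scalar denoisers. Uniformity over a tuning parameter is known for particular families, such as the Lasso (Miolane and Montanari, 2021).

**Symmetry and Separability.** Celentano (2019) showed that least squares with a fixed symmetric convex penalty behaves approximately like least squares with a separable one. We use an exact, pointwise form of separability, which needs no distributional assumption. One ingredient is an inequality of Yang et al. (2025, Lemma 4): a permutation-equivariant Lipschitz map is also Lipschitz between its own coordinates.

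**Gaussian Comparison.** Our probabilistic tool is the inequality of Gordon (1985), used on both the primal and the dual problem as in Stojnic (2013) and Thrampoulidis et al. (2018). We include the estimator itself in the outer index of the comparison. This gives uniformity without a net over losses and penalties.

## 3 Preliminaries

**Notation.** Norms are Euclidean, and scalar functions act on vectors entrywise. We write $\Pi_K$ for the projection onto a closed convex set $K$, $\operatorname{ri}K$ for its relative interior, and $\operatorname{prox}_f(v)=\arg\min_x\{f(x)+\frac12(x-v)^2\}$. "With high probability" (w.h.p.) means with probability tending to one, and outer probability is used where needed. A minimizer is required to have finite objective value.

Two vectors are *similarly ordered*, written $a\upuparrows b$, if $(a_i-a_j)(b_i-b_j)\ge0$ for all $i,j$. A set or real-valued function is *symmetric* if it is invariant under permutations of coordinates. A map $F$ is *equivariant* if $F(Pv)=PF(v)$ for every permutation matrix $P$.

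**Problem Setting.** We observe $y=X\beta+w$, where $X$ has i.i.d. $N(0,1/n)$ entries and is independent of $(\beta,w)$. Limits are taken with $n/p\to\delta\in(0,\infty)$. The error of an estimate is $\operatorname{err}(b)=\|b-\beta\|^2/p$. The first assumption below is always in force. The second is used only for the matching upper bound.

- **(A1) Limit laws.** The empirical laws of the entries of $\beta$ and $w$ converge weakly, in probability, to laws $\pi$ and $\omega$. The law $\pi$ is not a point mass.
- **(A2) Typical entries.** Each of $\beta$ and $w$ either has i.i.d. entries drawn from its limit law, or has an empirical law that converges in probability in the 2-Wasserstein distance.

**Monotone Correlation.** Let $V\sim\mu$ and $Z\sim N(0,1)$ be independent. For $t>0$ define

$$c_\mu(t)=\sup\big\{\mathbb E[Z\,\xi(V+tZ)]:\ \xi\text{ nondecreasing},\ \mathbb E\,\xi(V+tZ)^2\le1\big\}.$$

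Let $\xi_{\mu,t}$ minimize $\mathbb E\,(tZ-\xi(V+tZ))^2$ over nondecreasing $\xi$, and let $R_\mu(t)$ be the minimum. This is a projection onto a closed convex cone that contains the constants. Hence $\Xi=\xi_{\mu,t}(V+tZ)$ satisfies

$$\mathbb E\,\Xi=0,\qquad \mathbb E\,\Xi^2=t\,\mathbb E[Z\Xi]=t^2c_\mu(t)^2,\qquad R_\mu(t)=t^2\big(1-c_\mu(t)^2\big).\tag{2}$$

In the terminology of Feng et al. (2024), $c_\mu(t)^2/t^2$ is the antitonic information of $V+tZ$.

## 4 The Limit of Convex Estimation

We begin with two lemmas. The first explains why monotone functions appear, and the second gives the properties of $c_\mu$ that we need.

**Lemma 1 (Order Preservation; Yang et al., 2025).** *If $F:\mathbb R^m\to\mathbb R^m$ is equivariant and 1-Lipschitz, then $|F_i(v)-F_j(v)|\le|v_i-v_j|$ for all $v,i,j$. Consequently $v-F(v)\upuparrows v$.*

**Lemma 2 (Monotone Correlation).** *For every law $\mu$:*

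1. *The functions $c_\mu(t)$, $t/c_\mu(t)$ and $R_\mu(t)$ are continuous and nondecreasing. Moreover $0<c_\mu\le1$, and $c_\mu(t)\to1$ as $t\to\infty$.*
2. *The function $\xi_{\mu,t}$ is nonconstant and 1-Lipschitz. If $\mu$ is not a point mass, then $\mathrm{id}-\xi_{\mu,t}$ is strictly increasing and $R_\mu(t)>0$.*

For $\alpha>0$ put

$$T(\alpha)=\frac{\alpha}{c_\omega(\alpha)},\qquad Q(\alpha)=c_\pi\big(T(\alpha)\big)^2+\delta\,c_\omega(\alpha)^2 .$$

By Lemma 2, $Q$ is continuous and nondecreasing, and tends to $1+\delta$. The convex limit is

$$\boxed{\ \mathcal E_*=\delta\alpha_*^2,\qquad \alpha_*=\inf\{\alpha>0:\ Q(\alpha)\ge1\}.\ }$$

By (2), $R_\pi(T(\alpha))-\delta\alpha^2=T(\alpha)^2(1-Q(\alpha))$. Therefore, for $\alpha>0$,

$$\alpha<\alpha_*\iff R_\pi\big(T(\alpha)\big)>\delta\alpha^2.\tag{3}$$

Informally, $T(\alpha)$ is the smallest effective noise level that a convex loss can produce at error $\delta\alpha^2$, and $R_\pi$ is the smallest error that a convex penalty can produce at a given noise level.

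### 4.1 The Lower Bound

Call $b\in\mathbb R^p$ an **ordered point** if there is a nonzero $u\in\mathbb R^n$ with

$$u\upuparrows y-Xb\qquad\text{and}\qquad X^\top u\upuparrows b.\tag{4}$$

Let $\mathcal O$ be the set of ordered points. It depends only on $(X,y)$, and Section 5 shows that it contains the symmetric convex M-estimators.

**Lemma 3 (Exact Separability).** *If (4) holds, there are convex $\ell,\varphi:\mathbb R\to\mathbb R$ with $u_i\in\partial\ell((y-Xb)_i)$ and $(X^\top u)_j\in\partial\varphi(b_j)$ for all $i,j$. In particular, $b$ minimizes*

$$\sum_{i=1}^n\ell\big((y-Xb)_i\big)+\sum_{j=1}^p\varphi(b_j).\tag{5}$$

**Theorem 1 (Main).** *For every $\varepsilon>0$, w.h.p.*

$$\inf_{b\in\mathcal O}\operatorname{err}(b)\ \ge\ \mathcal E_*-\varepsilon .$$

The proof is geometric. An ordered point places $y$ on the boundary of $XK+L$, where $K$ and $L$ are the convex hulls of the permutations of $b$ and of its residual. We show that if $b$ is too close to $\beta$, then $y$ lies in the interior of this set.

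### 4.2 A Matching Estimator

Fix $\alpha\ge\alpha_*$ with $\alpha>0$, and set

$$\tau=T(\alpha),\qquad \theta=\frac{R_\pi(\tau)}{\delta\alpha^2}\in(0,1],\qquad \lambda=\frac{\theta\alpha^2}{\tau},$$

$$\xi=\xi_{\pi,\tau}+\sqrt{\delta\alpha^2-R_\pi(\tau)},\qquad \zeta=\theta\,\xi_{\omega,\alpha}.$$

Every nondecreasing 1-Lipschitz function on $\mathbb R$ is the proximal map of a proper lower semicontinuous convex function. By Lemma 2 we may therefore define $\varphi$ and $\ell$ by

$$\operatorname{prox}_{\tau\varphi}=\mathrm{id}-\xi,\qquad \operatorname{prox}_{\lambda\ell}=\mathrm{id}-\zeta.\tag{6}$$

**Theorem 2.** *Assume (A2). For the pair (6), problem (5) has a minimizer w.h.p., and all its minimizers have error at most $\delta\alpha^2+o_P(1)$.*

If $\alpha_*>0$ we take $\alpha=\alpha_*$. Then $\theta=1$, the shift in $\xi$ vanishes, and $\mathcal E_*$ is attained. If $\alpha_*=0$, every positive error level can be met.

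### 4.3 Non-Symmetric Functions

A non-symmetric penalty that depends on $\beta$ can simply encode $\beta$. Once this is ruled out, the same limit applies.

**Theorem 3.** *Let $\Lambda$ and $\rho$ be deterministic proper lower semicontinuous convex functions, which may change arbitrarily with $(n,p)$. Suppose $\beta$ has i.i.d. entries from $\pi$, with finite variance. Suppose also that either $w$ has i.i.d. entries from $\omega$, with finite variance, or $\Lambda$ is symmetric. Then for every $\varepsilon>0$, w.h.p., either (1) has no minimizer or its least-norm minimizer has error at least $\mathcal E_*-\varepsilon$.*

## 5 Examples: M-Estimators, Least Squares and Plug-and-Play

### 5.1 Symmetric M-Estimators

**Proposition 1.** *If $\Lambda$ and $\rho$ are symmetric and convex, with values in $(-\infty,\infty]$, then a least-norm minimizer of (1) is an ordered point.*

This statement is deterministic. Theorem 1 therefore covers any rule for selecting $\Lambda$ and $\rho$, including one that sees $\beta$.

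Some tie-breaking rule is necessary. When $\rho=0$, $w=0$ and $n<p$, the true signal is one of the many least-squares minimizers. The bound for the least-norm minimizer also applies to a unique minimizer and to the worst minimizer.

### 5.2 Least Squares

**Corollary 1.** *Let $\Lambda(r)=\|r\|^2$, and replace all assumptions on the law of $w$ by $\|w\|^2/n\to\sigma^2>0$ in probability. Put*

$$\tau_*=\sup\{\tau>0:\ \delta(\tau^2-\sigma^2)<R_\pi(\tau)\}.$$

*Least-norm minimizers have error at least $\delta(\tau_*^2-\sigma^2)-o_P(1)$, uniformly over symmetric convex penalties. The same bound holds for the deterministic penalties of Theorem 3 when $\beta$ is i.i.d. with finite variance. If $\beta$ satisfies (A2), a deterministic separable penalty attains the bound.*

By Lemma 2, $R_\pi(\tau)$ is the least risk of a scalar proximal denoiser at noise level $\tau$. Up to normalization, Corollary 1 is thus the bound of Celentano and Montanari (2022). It needs no width condition, and it is tight for every $\delta$.

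### 5.3 Plug-and-Play

Plug-and-play methods replace a proximal map by a learned denoiser $F$. Convergence is often ensured by making $F$ *firmly nonexpansive*, meaning that $2F-\mathrm{id}$ is 1-Lipschitz (Pesquet et al., 2021). Such a map need not come from any penalty.

**Proposition 2.** *Let $F$ be equivariant and firmly nonexpansive, and let $\gamma>0$. If $b=F(b+\gamma X^\top(y-Xb))$ and $Xb\ne y$, then $b$ is an ordered point.*

These fixed points obey the convex limit, however $F$ was trained.

## 6 Discussion

The results are asymptotic and concern i.i.d. Gaussian designs. We do not treat correlated or non-Gaussian designs. The optimal pair depends on $\pi$ and $\omega$, and we do not study how to estimate it.

**Log-Concavity.** The function $\mathbb E[Z\mid V+tZ=y]$ is $-t$ times the score of $V+tZ$. Hence $c_\mu(t)^2/t^2$ is at most the Fisher information of $V+tZ$, with equality exactly when its density is log-concave. In that case the monotonicity constraint is inactive, and our equation takes the Fisher-information form found in earlier work.

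**Phase Transition.** Without noise, $c_\omega=1$ and $T(\alpha)=\alpha$. Symmetric convex methods can then reach arbitrarily small error exactly when $\delta\ge1-c_\pi(0+)^2$.

**Learned Regularizers.** A non-separable or learned regularizer can help by adapting to unknown $\pi$ and $\omega$. If it stays symmetric and convex, it cannot asymptotically beat the separable estimator (6).

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1

Let $P$ exchange coordinates $i$ and $j$. Then

$$\sqrt2\,|F_i(v)-F_j(v)|=\|F(v)-PF(v)\|=\|F(v)-F(Pv)\|\le\|v-Pv\|=\sqrt2\,|v_i-v_j|.$$

It follows that $(v_i-v_j)^2-(v_i-v_j)(F_i(v)-F_j(v))\ge0$. ∎

### A.2 Proof of Lemma 2

Write $Y_t=V+tZ$, which has a positive density, and drop the subscript $\mu$.

**Part 1.** Cauchy–Schwarz gives $c\le1$. Stein's identity with $\xi=\tanh$ gives $c>0$. Taking $\xi(y)$ to be $y/t$ clipped to $[-M,M]$, and letting first $t$ and then $M$ grow, gives $c(t)\to1$.

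Let $t<t'$, and let $\Xi=\xi(Y_t)$ be square integrable with $\xi$ nondecreasing. Since $Y_{t'}$ has no atoms, some nondecreasing function $\Xi'$ of $Y_{t'}$ has the same law as $\Xi$. Fix a level $x$ with $0<\mathbb P(\Xi>x)<1$. Up to null sets, $\{\Xi>x\}=\{Y_t>a\}$ and $\{\Xi'>x\}=\{Y_{t'}>a'\}$ for some $a,a'$. Almost surely,

$$\big(1_{\Xi'>x}-1_{\Xi>x}\big)\big((t'-t)Z-(a'-a)\big)\ge0.$$

The first factor has mean zero, so $\mathbb E[Z(1_{\Xi'>x}-1_{\Xi>x})]\ge0$. Integrating over $x$ gives $\mathbb E[Z\Xi']\ge\mathbb E[Z\Xi]$. Thus $c(t')\ge c(t)$.

Next write $t'Z'=tZ+\sqrt{t'^2-t^2}\,Z''$, with $Z''$ an independent standard Gaussian. For nondecreasing $\xi$, the variable $\bar\Xi=\mathbb E[\xi(V+t'Z')\mid V,Z]$ is a nondecreasing function of $Y_t$. It satisfies

$$\mathbb E[Z\bar\Xi]=\tfrac{t}{t'}\,\mathbb E[Z'\xi(V+t'Z')],\qquad tZ-\bar\Xi=\mathbb E[t'Z'-\xi(V+t'Z')\mid V,Z].$$

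Jensen's inequality gives $c(t)\ge\frac t{t'}c(t')$ and $R(t)\le R(t')$. Continuity follows from $c(t)\le c(t')\le\frac{t'}tc(t)$.

**Part 2.** Let $\psi(y)=\mathbb E[tZ\mid Y_t=y]$. This function is smooth, and

$$\psi'(y)=1-\operatorname{Var}(V\mid Y_t=y)/t^2\le1.$$

The inequality is strict if $\mu$ is not a point mass.

Let $G$ be the distribution function of $Y_t$. By the classical description of isotonic projection, $\xi_{\mu,t}\circ G^{-1}$ is the derivative of the greatest convex minorant of $x\mapsto\int_0^x\psi\circ G^{-1}$. This function is $C^1$ on $(0,1)$. Its minorant has the same derivative at interior contact points and is affine between them. So $\xi_{\mu,t}$ is continuous, equals $\psi$ on a closed set $\Gamma$, and is locally constant off $\Gamma$.

Suppose $y<y'$ and $\xi_{\mu,t}(y)<\xi_{\mu,t}(y')$. Let $y_1<y_2$ be the first and last points of $\Gamma\cap[y,y']$. Then

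$$\xi_{\mu,t}(y')-\xi_{\mu,t}(y)=\psi(y_2)-\psi(y_1)\le y'-y,$$

strictly if $\mu$ is not a point mass. In that case also $R(t)\ge\mathbb E\operatorname{Var}(V\mid Y_t)>0$. Finally, $\xi_{\mu,t}$ is nonconstant by (2) and $c>0$. ∎

### A.3 Proof of Lemma 3

Let $s=X^\top u$, and let $x_1<\dots<x_k$ be the distinct entries of $b$. Since $s\upuparrows b$, there are slopes $a_0\le\dots\le a_k$ with $a_{l-1}\le s_j\le a_l$ whenever $b_j=x_l$. Let $\varphi$ be piecewise linear with these slopes and with breakpoints $x_l$. Construct $\ell$ in the same way from $u$ and $y-Xb$. Then $-X^\top u+s=0$ is a subgradient of (5) at $b$. ∎

### A.4 Two Auxiliary Lemmas

Let $g\sim N(0,I_p)$ and $g'\sim N(0,I_n)$ be independent of each other and of everything else. Define the *slack* of $(h,r)\in\mathbb R^p\times\mathbb R^n$ by

$$S(h,r)=\frac{\langle g,h\rangle}{n}-\frac1{\sqrt n}\Big\|w+\frac{\|h\|}{\sqrt n}\,g'-r\Big\|.$$

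**Lemma 4 (Comparison).** *Fix $w$, a bounded set $\mathcal B\subset\mathbb R^p$, and $\varepsilon>0$.*

*(a) For every deterministic $\mathcal S\subset\mathcal B\times\mathbb R^n$,*

$$\mathbb P\big(Xh+r=w\text{ for some }(h,r)\in\mathcal S\big)\le2\,\mathbb P\big(\sup_{\mathcal S}S\ge-\varepsilon\big).$$

*(b) For every deterministic family $\mathcal F$ of convex subsets of $\mathcal B\times\mathbb R^n$,*

$$\mathbb P\big(w\notin\operatorname{int}\{Xh+r:(h,r)\in\mathcal S\}\text{ for some }\mathcal S\in\mathcal F\big)\le2\,\mathbb P\big(\inf_{\mathcal S\in\mathcal F}\sup_{\mathcal S}S\le\varepsilon\big).$$

*Proof.* We use Gordon's theorem in the following form. Let $A_{ij}$ and $B_{ij}$ be finite centered Gaussian arrays with $\mathbb EA_{ij}A_{lk}\ge\mathbb EB_{ij}B_{lk}$, and with equality when $i=l$. Then for all reals $\psi_{ij}$ and $x$,

$$\mathbb P\big(\min_i\max_j(A_{ij}+\psi_{ij})<x\big)\le\mathbb P\big(\min_i\max_j(B_{ij}+\psi_{ij})<x\big).$$

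For unit vectors $u$ and an independent $z\sim N(0,1)$, take

$$A=\langle u,Xh\rangle+\frac{z\|h\|}{\sqrt n},\qquad B=\frac{\langle g,h\rangle-\|h\|\langle g',u\rangle}{\sqrt n},\qquad \psi=\langle u,r-w\rangle.$$

Between $(u,h)$ and $(\tilde u,\tilde h)$, the covariance of $A$ exceeds that of $B$ by

$$\tfrac1n\big(1-\langle u,\tilde u\rangle\big)\big(\|h\|\|\tilde h\|-\langle h,\tilde h\rangle\big)\ge0.$$

This vanishes if $u=\tilde u$ or $h=\tilde h$. So the theorem applies whenever the outer index determines $u$ or determines $h$. It also applies to $(-A,-B,-\psi)$. Conditioning on the sign of $z$ removes the $z$ term at the cost of a factor 2.

The resulting inequality extends to infinite index sets, with "$\le x$" on the right. Indeed, each inner supremum is either Lipschitz in the Gaussian variables or identically infinite. By Lindelöf's theorem, countably many outer and inner indices suffice, and we pass to monotone limits.

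For (a), use outer index $(h,r)$, inner index $u$, and $(-A,-B,-\psi)$. A solution of $Xh+r=w$ makes the inner maximum zero once the $z$ term is removed, while $\max_u(-B-\psi)=-\sqrt n\,S(h,r)$. Take $x=\varepsilon\sqrt n$.

For (b), we may assume the sets are nonempty. Use outer index $(\mathcal S,u)$ and inner index $(h,r)\in\mathcal S$. If $w$ is not an interior point, some unit $u$ has $\langle u,Xh+r-w\rangle\le0$ on $\mathcal S$. On the other side, $B+\psi\ge\sqrt n\,S(h,r)$ for every $u$. Again take $x=\varepsilon\sqrt n$. ∎

We always apply Lemma 4 conditionally on $(\beta,w)$.

For the next lemma, let $v\in\mathbb R^m$ have an empirical law converging weakly in probability to $\mu$, and let $g\sim N(0,I_m)$ be independent of $v$. For a nonempty closed convex set $K$, put

$$e_K(t)=v+tg-\Pi_K(v+tg),\qquad d_K(t)=\|e_K(t)\|/\sqrt m.$$

The function $d_K$ is convex and $(\|g\|/\sqrt m)$-Lipschitz. Where it is positive, its derivative is $\langle g,e_K\rangle/(\sqrt m\|e_K\|)$. Where it vanishes, its left derivative is at most zero.

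A family $\mathcal K$ of such sets, not depending on $g$, is **regular for $(v,\mu)$** if there are 1-Lipschitz functions $\bar d_K$, not depending on $g$, such that for all $t,\varepsilon>0$, w.h.p. every $K\in\mathcal K$ satisfies

- **(R1)** $|d_K(t)-\bar d_K(t)|\le\varepsilon$;
- **(R2)** $\langle g,e_K(t)\rangle\le(c_\mu(t)+\varepsilon)\sqrt m\,\|e_K(t)\|$.

**Lemma 5.** *The family of all nonempty symmetric closed convex sets is regular.*

*Proof.* By conditioning and passing to subsequences, assume that $v$ is deterministic.

*(R1).* Put $\bar d_K=\mathbb E\,d_K$, and let $\tilde g$ be an independent copy of $g$. By symmetry of $K$ and Jensen's inequality,

$$\mathbb E\sup_K|d_K(t)-\bar d_K(t)|\le\frac1{\sqrt m}\,\mathbb E\min_P\|v+tg-P(v+t\tilde g)\|.$$

Cut $[-M,M]$ into finitely many intervals of length at most $\varepsilon$, and group the indices by the interval containing $v_i$. Within each group, let $P$ match the order statistics of $g$ and $\tilde g$. Let $P$ fix all other indices.

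For two standard Gaussian samples of size $k$, the expected squared distance between their sorted versions is $o(k)$. The upper limit of the right side is therefore at most $\varepsilon+t\sqrt{2\,\mathbb P(|V|\ge M)}$. Let $\varepsilon\to0$ and $M\to\infty$.

*(R2).* The map $\Pi_K$ is equivariant and 1-Lipschitz, so $e_K(t)\upuparrows v+tg$ by Lemma 1. In probability, the empirical law of $(v_i,g_i)$ tends to $\mu\otimes N(0,1)$, and $\|g\|^2/m\to1$.

If (R2) failed, there would be a subsequence of realizations of $g$ with these two limits, together with vectors $e\upuparrows v+tg$ satisfying

$$\|e\|^2=m,\qquad \langle g,e\rangle/m\ge c_\mu(t)+\varepsilon.$$

The empirical laws of $(v_i,g_i,e_i)$ are tight. Let $(V,Z,\Xi)$ be a subsequential weak limit, so that $\mathbb E\,\Xi^2\le1$. The support of $(V+tZ,\Xi)$ is a monotone subset of the plane. Since $V+tZ$ has a positive density, $\Xi$ is almost surely a nondecreasing function of it.

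Under the empirical laws, $g_i^2$ is uniformly integrable and $e_i^2$ has mean one. By Cauchy–Schwarz, $g_ie_i$ is uniformly integrable. Hence $\mathbb E[Z\Xi]\ge c_\mu(t)+\varepsilon$, which contradicts the definition of $c_\mu$. ∎

### A.5 Proof of Theorem 1

**Lemma 6 (Interior Point).** *Let $\mathcal K$ be regular for $(\beta,\pi)$, let $\mathcal L$ be regular for $(w,\omega)$, and let $0<\alpha_1<\alpha_*$. W.h.p., the following holds for all $K\in\mathcal K$ and $L\in\mathcal L$. If some $b\in K$ has $y-Xb\in L$ and $\|b-\beta\|\le\alpha_1\sqrt n$, then $y\in\operatorname{int}(XK+L)$ and $K$ is not a single point.*

*Proof.* Fix $\alpha_2\in(\alpha_1,\alpha_*)$. By (3) and continuity, there is $\bar\tau<T(\alpha_2)$ with $R_\pi(\bar\tau)>\delta\alpha_2^2$. Then

$$2\gamma:=\alpha_2/\bar\tau-c_\omega(\alpha_2)>0.$$

Put $a_K=\operatorname{dist}(\beta,K)/\sqrt n$, and discard all $K$ with $a_K>\alpha_1$. For $a\ge a_K$ define

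$$K_a=\{h:\beta+h\in K,\ \|h\|\le a\sqrt n\},\qquad W_K(a)=\max_{h\in K_a}\frac{\langle g,h\rangle}n,$$

$$M_{K,L}(a)=W_K(a)-d_L(a),\qquad\text{where } d_L(a)=\frac{\operatorname{dist}(w+ag',L)}{\sqrt n}.$$

The function $W_K$ is concave, so $M_{K,L}$ is concave. All estimates below are uniform in $K$ and $L$.

**Step 1: $M_{K,L}$ increases up to $\alpha_2$.** Let $h_K(\tau)=\Pi_K(\beta+\tau g)-\beta=\tau g-e_K(\tau)$. By (R2) and completing the square,

$$\frac{\|h_K(\bar\tau)\|^2}{p}\ge\bar\tau^2\frac{\|g\|^2}p-\bar\tau^2\big(c_\pi(\bar\tau)+o_P(1)\big)^2=R_\pi(\bar\tau)-o_P(1).$$

So w.h.p. $\|h_K(\bar\tau)\|>\alpha_2\sqrt n$, whereas $\|h_K(0)\|\le\alpha_1\sqrt n$. In particular, $K$ is not a single point.

Put $q_K(\tau)=(\tau^2\|g\|^2-\|e_K(\tau)\|^2)/n$. For $h\in K_a$, the inequality $\|e_K(\tau)\|\le\|\tau g-h\|$ gives

$$\frac{\langle g,h\rangle}n\le\frac{a^2+q_K(\tau)}{2\tau}.$$

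Equality holds if $h=h_K(\tau)$ and $\|h\|=a\sqrt n$. For every $a\in(\alpha_1,\alpha_2]$, continuity of $h_K$ provides such a $\tau\in(0,\bar\tau)$. Hence

$$W_K(a)=\min_{0<\tau\le\bar\tau}\frac{a^2+q_K(\tau)}{2\tau}\qquad(\alpha_1<a\le\alpha_2),\tag{7}$$

and the maximum defining $W_K(a)$ is attained at a vector of norm $a\sqrt n$.

By (7), $W_K(\alpha_2)-W_K(a)\ge(\alpha_2^2-a^2)/(2\bar\tau)$. So the left derivative of $W_K$ at $\alpha_2$ is at least $\alpha_2/\bar\tau$. By (R2), that of $d_L$ is w.h.p. at most $c_\omega(\alpha_2)+\gamma$. Concavity now gives

$$M_{K,L}(a')-M_{K,L}(a)\ge\gamma\,(a'-a)\qquad(a_K\le a\le a'\le\alpha_2).\tag{8}$$

**Step 2: a dichotomy that does not depend on $g,g'$.** Let $\bar\alpha=(\alpha_1+\alpha_2)/2$ and $\bar q_K(\tau)=(\tau^2-\bar d_K(\tau)^2)/\delta$. Define

$$\bar M_{K,L}=\inf_{0<\tau\le\bar\tau}\frac{\bar\alpha^2+\bar q_K(\tau)}{2\tau}-\bar d_L(\bar\alpha).$$

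On $(0,\bar\tau]$, the functions $d_K$ are w.h.p. uniformly bounded and 2-Lipschitz. Applying (R1) on a finite grid gives $\sup_{K,\tau}|q_K(\tau)-\bar q_K(\tau)|=o_P(1)$.

Choose $\varepsilon>0$ with $\gamma(\bar\alpha-\alpha_1-\varepsilon)\ge4\varepsilon$. W.h.p., on $(0,\bar\tau]$,

$$(\bar\alpha-\varepsilon)^2+q_K\ \le\ \bar\alpha^2+\bar q_K\ \le\ (\bar\alpha+\varepsilon)^2+q_K,$$

and also $|d_L(\bar\alpha\pm\varepsilon)-\bar d_L(\bar\alpha)|\le2\varepsilon$. By (7),

$$M_{K,L}(\bar\alpha-\varepsilon)-2\varepsilon\ \le\ \bar M_{K,L}\ \le\ M_{K,L}(\bar\alpha+\varepsilon)+2\varepsilon.$$

Combining this with (8), w.h.p. every pair falls into one of two cases.

- If $\bar M_{K,L}<0$, then $M_{K,L}\le-2\varepsilon$ on $[a_K,\alpha_1]$. Hence $S\le-2\varepsilon$ on $K_{\alpha_1}\times L$.
- If $\bar M_{K,L}\ge0$, then $M_{K,L}(\alpha_2)\ge2\varepsilon$. Since $W_K(\alpha_2)$ is attained on the sphere, $S\ge2\varepsilon$ somewhere on $K_{\alpha_2}\times L$.

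**Step 3: comparison.** Apply Lemma 4(a) to the union of the sets $K_{\alpha_1}\times L$ in the first case. W.h.p., none of these pairs admits a point $b$ as in the statement. Apply Lemma 4(b) to the family of sets $K_{\alpha_2}\times L$ in the second case. W.h.p., each of these pairs has $w\in\operatorname{int}(X(K-\beta)+L)$, that is, $y\in\operatorname{int}(XK+L)$. ∎

**Proof of Theorem 1.** We may assume $\alpha_*>0$. Let $b$ and $u$ satisfy (4), and put $r=y-Xb$. Let $K$ and $L$ be the convex hulls of the permutations of $b$ and of $r$. By the rearrangement inequality, all $b'\in K$ and $r'\in L$ satisfy

$$\langle u,Xb'+r'\rangle\le\langle X^\top u,b\rangle+\langle u,r\rangle=\langle u,y\rangle.$$

Since $u\ne0$, we have $y\notin\operatorname{int}(XK+L)$. By Lemmas 5 and 6, w.h.p. every ordered point has $\|b-\beta\|>\alpha_1\sqrt n$. This holds for every $\alpha_1<\alpha_*$. ∎

### A.6 Proof of Theorem 2

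Let $B\sim\pi$, $N\sim\omega$ and standard Gaussians $Z,Z'$ be independent. Put

$$Y=B+\tau Z,\qquad H=\tau Z-\xi(Y),\qquad U=\zeta(N+\alpha Z')/\lambda.$$

From (2) and $c_\omega(\alpha)=\alpha/\tau$,

$$\mathbb EH^2=\delta\alpha^2,\qquad\mathbb E[ZH]=\delta\lambda,\qquad\mathbb EU^2=1,\qquad\mathbb E[Z'U]=\alpha/\tau.$$

The sample versions are

$$v=\beta+\tau g,\qquad h^\circ=\tau g-\xi(v),\qquad u^\circ=\zeta(w+\alpha g')/\lambda,\qquad r^\circ=w+\alpha g'-\lambda u^\circ.$$

By (6), entrywise, $g-h^\circ/\tau\in\partial\varphi(\beta+h^\circ)$ and $u^\circ\in\partial\ell(r^\circ)$.

Under (A2), empirical averages of continuous functions of $(\beta_j,g_j)$ bounded by $C(1+g_j^2+\xi(v_j)^2)$ converge in probability. This follows from the law of large numbers, or from Wasserstein convergence and the Lipschitz property of $\xi$. The same holds for the noise. In particular,

$$\frac{\|h^\circ\|^2}n\to\alpha^2,\quad\frac{\langle g,h^\circ\rangle}n\to\lambda,\quad\frac{\|u^\circ\|^2}n\to1,\quad\frac{\langle g',u^\circ\rangle}n\to\frac\alpha\tau.\tag{9}$$

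Let

$$J(h,r)=\frac1n\Big[\sum_i\ell(r_i)+\sum_j\varphi(\beta_j+h_j)\Big],\qquad \bar J=\mathbb E\big[J(h^\circ,r^\circ)\mid\beta,w\big].$$

The function $x\mapsto\varphi(x-\xi(x))$ is the Moreau envelope of $\varphi$ minus $\xi^2/(2\tau)$. It is therefore locally Lipschitz, with derivative $\xi(1-\xi')/\tau$. The analogous statement holds for $\ell$. The Gaussian Poincaré inequality then bounds the conditional variance of $J(h^\circ,r^\circ)$ by $O_P(1/n)$. So $J(h^\circ,r^\circ)=\bar J+o_P(1)$.

Fix $t>1$, put $a=t\alpha$, and let

$$\kappa=\frac{\mathbb E\big(\xi(Y+(t-1)H)-\xi(Y)\big)^2}{4t\tau\delta}.$$

We claim that $\kappa>0$. The set $\{\xi'>0\}$ has positive Lebesgue measure, and at any of its points $x$ we have $\xi(x')\ne\xi(x)$ for all $x'\ne x$. Given $Y=x$, the variable $H=x-\xi(x)-B$ is nonzero with positive probability, because $\pi$ is not a point mass. This proves the claim.

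**Step 1: the objective is large on the sphere $\|h\|=a\sqrt n$.** We use a subgradient inequality with a remainder (Carlier, 2023). Let $s\in\partial\varphi(x^\circ)$. For any $x$, put $s'=\xi(x+\tau s)/\tau$ and $x'=x+\tau(s-s')$, so that $s'\in\partial\varphi(x')$. Then

$$\varphi(x)\ge\varphi(x')+s'(x-x')\ge\varphi(x^\circ)+s(x-x^\circ)+\tau(s'-s)^2.$$

Summing over coordinates, and using the ordinary subgradient inequality for $\ell$, gives

$$n\big[J(h,r)-J(h^\circ,r^\circ)\big]\ge\langle u^\circ,r-r^\circ\rangle+\Big\langle g-\frac{h^\circ}\tau,\,h-h^\circ\Big\rangle+\frac{\|\xi(v+h-h^\circ)-\xi(v)\|^2}{\tau}.$$

Suppose $\|h\|=a\sqrt n$ and $S(h,r)\ge-1$. Then $\|w+ag'-r\|=O_P(\sqrt n)$ uniformly. Write

$$r-r^\circ=-(w+ag'-r)+(a-\alpha)g'+\lambda u^\circ.$$

By Cauchy–Schwarz and (9), the sum of the two inner products, divided by $n$, is at least

$$S(h,r)+\frac1\tau\Big(a\alpha-\frac{\langle h^\circ,h\rangle}n\Big)-o_P(1)=S(h,r)+\frac{\|h-th^\circ\|^2}{2t\tau n}-o_P(1).$$

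Since $\xi$ is 1-Lipschitz,

$$\|\xi(v+(t-1)h^\circ)-\xi(v)\|^2\le2\|h-th^\circ\|^2+2\|\xi(v+h-h^\circ)-\xi(v)\|^2.$$

Together these give $J(h,r)\ge\bar J+S(h,r)+\kappa-o_P(1)$, uniformly.

Thus w.h.p. every $(h,r)$ with $\|h\|=a\sqrt n$ and $J\le\bar J+\kappa/2$ has $S\le-\min(1,\kappa/4)$. By Lemma 4(a), w.h.p.

$$J(h,w-Xh)>\bar J+\kappa/2\qquad\text{whenever }\|h\|=a\sqrt n.\tag{10}$$

**Step 2: the objective is small at an inner point.** Choose a continuous, compactly supported $\chi$ with $\mathbb E[\xi(Y)\chi(Y)]>0$. Put $h^\varepsilon=h^\circ+\varepsilon\chi(v)$ and $a_\varepsilon^2=\mathbb E(H+\varepsilon\chi(Y))^2/\delta$. Then $\|h^\varepsilon\|/\sqrt n\to a_\varepsilon$, and $S(h^\varepsilon,r^\circ)$ tends to

$$s(\varepsilon)=\frac{\mathbb E[Z(H+\varepsilon\chi(Y))]}\delta-\Big(\mathbb E\big(\lambda U+(a_\varepsilon-\alpha)Z'\big)^2\Big)^{1/2}.$$

We have $s(0)=0$ and

$$s'(0)=\frac{\mathbb E[Z\chi(Y)]}\delta-\frac\alpha\tau\cdot\frac{\mathbb E[H\chi(Y)]}{\delta\alpha}=\frac{\mathbb E[\xi(Y)\chi(Y)]}{\delta\tau}>0.$$

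By Lemma 2, the range of $\mathrm{id}-\xi$ is an open interval. The function $\varphi$ is finite on it, and hence locally Lipschitz there. Since $\chi$ has compact support, $J(h^\varepsilon,r^\circ)\le J(h^\circ,r^\circ)+C\varepsilon$ for small $\varepsilon$.

Fix a sufficiently small $\varepsilon>0$. W.h.p. the point $(h^\varepsilon,r^\circ)$ has slack at least $s(\varepsilon)/2>0$ and lies in the convex set

$$\{(h,r):\ \|h\|<a\sqrt n,\ J(h,r)\le\bar J+\kappa/2\}.$$

By Lemma 4(b), w.h.p. this set contains a solution of $Xh+r=w$.

The function $h\mapsto J(h,w-Xh)$ is convex and lower semicontinuous. By Step 2 and (10), its sublevel set at $\bar J+\kappa/2$ is nonempty and lies inside the ball of radius $a\sqrt n$. So minimizers exist, and all satisfy $\|h\|<t\alpha\sqrt n$. Since $t>1$ was arbitrary, the theorem follows. ∎

### A.7 Proof of Theorem 3

**Lemma 7.** *Let $v$ have i.i.d. entries from a law $\mu$ with finite variance. Consider a deterministic family of nonempty closed convex sets, totally ordered by inclusion. For any $C_0$, its members with $d_K(0)\le C_0$ form a regular family.*

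*Proof.* Put $\bar d_K(t)=(\mathbb E\,d_K(t)^2)^{1/2}$, with the expectation over both $v$ and $g$. This function is 1-Lipschitz by Minkowski's inequality.

*(R1).* A convex 1-Lipschitz function $f$ of independent variables in $[-M,M]$ has variance at most $4M^2$. This is the convex Poincaré inequality (Boucheron et al., 2013, Chapter 3). Clipping the coordinates gives

$$\operatorname{Var}f(v+tg)\le8M^2+2m\,\mathbb E(|V+tZ|-M)_+^2.$$

So the variance is $o(m)$, uniformly over such $f$.

Fix $C>C_0+t+1$ and a small $\varepsilon$ dividing $C$. Classify the sets of the whole family by which of the intervals $[0,\varepsilon),\dots,[C-\varepsilon,C),[C,\infty)$ contains $\bar d_K(t)$.

Within a class, the functions $\operatorname{dist}(\cdot,K)/\sqrt m$ are continuous and totally ordered. Their pointwise infimum is therefore a monotone limit of a sequence of them, and so is their supremum in each bounded class. These finitely many envelopes are convex and $m^{-1/2}$-Lipschitz. Their root mean squares lie in the closure of the corresponding interval, and each envelope is within $o_P(1)$ of its root mean square. Hence

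$$\sup_K\big|\min(d_K(t),C)-\min(\bar d_K(t),C)\big|\le\varepsilon+o_P(1).$$

This gives (R1) for the sets with $d_K(0)\le C_0$.

*(R2).* The map $\mathrm{id}-\Pi_K$ is monotone. So the $i$-th entry of $e_K(t)$ is nondecreasing in $v_i+tg_i$ when the other coordinates are fixed. Conditioning on those coordinates and applying Jensen's inequality gives

$$\frac12\frac{d}{dt}\bar d_K(t)^2=\frac1m\,\mathbb E\langle g,e_K(t)\rangle\le c_\mu(t)\,\bar d_K(t).$$

Hence $\bar d_K(t+\varepsilon)-\bar d_K(t)\le\varepsilon\,c_\mu(t+\varepsilon)$. By convexity of $d_K$ and (R1), its derivative at $t$ is at most $c_\mu(t+\varepsilon)+o_P(1)$, uniformly in $K$. Continuity of $c_\mu$ gives (R2). ∎

We also use the following identity for convex sets (Rockafellar, 1970, Theorem 6.6 and Corollary 6.6.2):

$$\operatorname{ri}(XK+L)=X\operatorname{ri}K+\operatorname{ri}L.\tag{11}$$

**Proof of Theorem 3.** Assume $\alpha_*>0$ and fix $\alpha_1\in(0,\alpha_*)$. Put $\rho_\nu=\rho+\nu\|\cdot\|^2$. Whenever (1) has a minimizer, the minimizer $b_\nu$ for the penalty $\rho_\nu$ tends to the least-norm minimizer as $\nu\downarrow0$. Choose a deterministic $\nu=\nu_p>0$ so that the probability that they exist and are more than 1 apart is at most $1/p$.

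Let $\mathcal K$ consist of the sublevel sets of $\rho_\nu$ within distance $C_0\sqrt p$ of $\beta$. Let $\mathcal L$ consist of the sublevel sets of $\Lambda$ within distance $C_0\sqrt n$ of $w$. Both families are regular, by Lemma 7 or Lemma 5.

Suppose $\|b_\nu-\beta\|\le\alpha_1\sqrt n$, and put

$$K=\{\rho_\nu\le\rho_\nu(b_\nu)\},\qquad L=\{\Lambda\le\Lambda(y-Xb_\nu)\}.$$

The operator norm of $X$ is w.h.p. bounded by a constant, so $K\in\mathcal K$ and $L\in\mathcal L$ if $C_0$ is large. On the event of Lemma 6, $K$ is not a single point, and by (11) some $b'\in\operatorname{ri}K$ has $y-Xb'\in L$.

The point $b'$ is the midpoint of two distinct points of $K$. Strict convexity gives $\rho_\nu(b')<\rho_\nu(b_\nu)$, which contradicts the optimality of $b_\nu$. Since $\alpha_1<\alpha_*$ was arbitrary, the theorem follows. ∎

### A.8 Proof of Proposition 1

Let $b$ be a least-norm minimizer and $r=y-Xb$. If all entries of $b$ are equal, then (4) holds with $u=(1,\dots,1)$.

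Otherwise, let $K$ and $L$ be the convex hulls of the permutations of $b$ and of $r$. By symmetry and convexity, $\rho\le\rho(b)$ on $K$ and $\Lambda\le\Lambda(r)$ on $L$.

If $y\in\operatorname{int}(XK+L)$, then (11) gives a minimizer $b'\in\operatorname{ri}K$. It is the midpoint of two distinct points of norm at most $\|b\|$. So $\|b'\|<\|b\|$, a contradiction.

Therefore some $u\ne0$ satisfies

$$\langle X^\top u,b'-b\rangle+\langle u,r'-r\rangle\le0\qquad\text{for all }(b',r')\in K\times L.$$

Taking $(b',r')=(Pb,r)$ and $(b,Pr)$ for transpositions $P$ gives (4). ∎

### A.9 Proof of Corollary 1

Let $O$ be an independent Haar orthogonal matrix. Replacing $(X,w)$ by $(OX,Ow)$ does not change the objective. The new design is Gaussian and independent of $(\beta,Ow)$. The empirical law of $Ow$ converges in probability to $\omega=N(0,\sigma^2)$ in the 2-Wasserstein distance.

For this law,

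$$\xi_{\omega,\alpha}(x)=\frac{\alpha^2x}{\sigma^2+\alpha^2},\qquad T(\alpha)^2=\sigma^2+\alpha^2.$$

Since $R_\pi(\sigma)>0$, (3) gives $\alpha_*>0$ and $\tau_*^2=\sigma^2+\alpha_*^2$. The lower bounds follow from Proposition 1 and Theorems 1 and 3.

At $\alpha=\alpha_*$, the loss in (6) is $\ell(r)=\tau_*r^2/(2\sigma^2)$. Theorem 2 therefore gives attainment with the penalty $\rho(b)=(2\sigma^2/\tau_*)\sum_j\varphi(b_j)$. ∎

### A.10 Proof of Proposition 2

Put $u=y-Xb\ne0$ and $s=\gamma X^\top u$. The map $2F-\mathrm{id}$ is equivariant and 1-Lipschitz, and it sends $b+s$ to $b-s$. By Lemma 1,

$$|(b_i-b_j)-(s_i-s_j)|\le|(b_i-b_j)+(s_i-s_j)|.$$

Squaring gives $s\upuparrows b$. Since also $u\upuparrows y-Xb$, condition (4) holds. ∎
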